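# Two Observations Suffice for Formal Contracts to Resolve Social Dilemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formal contract moves reward between the agents of a Markov game, depending on what it sees them do. We ask how much it must see, and how much it must be able to move, for all equilibria to be good. Take a finite Markov game and a payoff vector in the interior of its feasible, individually rational region. For every long horizon, we construct a zero-sum contract under which *every* subgame-perfect equilibrium yields that payoff, up to an arbitrarily small error. The contract secretly inspects *two* time steps, and its transfers are bounded independently of the horizon. With discounting and patient agents, their present value can be arbitrarily small. The two observations may be noisy. One observation is not enough, and if inspections are announced, their number must grow at least logarithmically with the horizon.

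## 1 Introduction

We study how small a contract can be while still making selfish agents cooperate. In the Cleanup domain (Hughes et al. 2018), apples grow only if somebody does the unrewarded work of cleaning a river. Haupt et al. (2022) address such dilemmas with formal contracts, which are binding zero-sum transfers of reward. Their optimality theorem uses a contract that watches every step and fines every departure from an optimal policy. Both its monitoring and its total liability grow with the length of the game.

They point to both costs as obstacles. Concise observation models may be too weak, and limiting transfers for the sake of fairness may cost welfare. We show that in long games both costs can be held constant at once.

To see why this might be possible, repeat the Prisoner's Dilemma of Table 1 for $T$ steps. Giving costs the giver 1 and pays the other agent 2. Without a contract, nobody ever gives.

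| | give | keep |
|---|---|---|
| **give** | 1, 1 | −1, 2 |
| **keep** | 2, −1 | 0, 0 |

*Table 1: A Prisoner's Dilemma. Optimal welfare over $T$ steps is $2T$.*

Now consider this rule: give if the other agent gave in the previous step, and otherwise give with probability $1/2$. Against it, a gift costs 1 today and returns 1 in expectation tomorrow. Before the last step, agents are therefore indifferent, and a very slight incentive can decide what they do. Compliance also concerns only two steps at a time, so a small chance of inspection could supply that incentive.

The difficulty is to create such indifference in an arbitrary Markov game, and to exclude every other equilibrium. This article makes four contributions.

1. We prove that two observations and a bounded transfer select any interior feasible, individually rational payoff in all subgame-perfect equilibria.
2. We deduce that the *worst* equilibrium with two observations is asymptotically as good as the *best* equilibrium with full observation, for any cap on transfers that grows sublinearly. Noise changes only the constants.
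3. We show that the second observation is necessary, as is the secrecy of inspections.
4. We show that a bounded contract with full observation can enforce exactly optimal play, even if rewards are slightly misspecified.

Section 2 gives the model and Section 3 the main theorem. Section 4 contains the lower bounds, and Section 5 treats full observation. Section 6 reviews related work and Section 7 discusses limitations. Proofs that are only sketched in the text appear in full in the appendix.

## 2 Small Contracts

### 2.1 Background

**Fully observable Markov games.** A game $M=\langle S,s_1,\mathbf A,P,\mathbf R\rangle$ has $n\ge2$ agents and consists of

- a finite state space $S$ with initial state $s_1$;
- a finite set of action profiles $\mathbf A=A_1\times\dots\times A_n$, with $|A_i|\ge2$;
- transitions $P:S\times\mathbf A\to\Delta(S)$;
- rewards $\mathbf R:S\times\mathbf A\to[0,1]^n$.

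Write $z_\tau=(s_\tau,\mathbf a_\tau)$. At step $\tau$, the agents see $z_1,\dots,z_{\tau-1},s_\tau$ and act simultaneously. Policies may depend on this whole history. Agents randomize independently and have no separate channel for messages.

In the $T$-step game $M_T$, agent $i$ receives $\sum_{\tau\le T}R_i(z_\tau)$. In the discounted game $M_\gamma$, it receives $\sum_\tau\gamma^{\tau-1}R_i(z_\tau)$. *Welfare* is the sum of expected payoffs. A *subgame-perfect equilibrium* (SPE) is a profile from which no agent can profitably deviate after any history. Distances between vectors are in the maximum norm.

**Feasible payoffs.** Consider the deterministic stationary profiles whose long-run average reward vector does not depend on the initial state. Let $F$ be the convex hull of these vectors.

A game is *communicating* if every state can be reached from every other. In such a game, $F$ contains every limit point of expected average rewards over growing horizons. Indeed, limiting state-action frequencies are invariant, and each extreme invariant frequency comes from a recurrent class of a deterministic stationary profile (see Puterman 1994). Outside that class, the profile can be changed to lead into it.

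**Individually rational payoffs.** For $h:S\to\mathbb R$, let
$$
(\Psi_ih)(s)=\min_{\alpha_{-i}}\ \max_{a_i}\ \mathbb E\big[R_i(s,\mathbf a)+h(s')\big],
$$
where the other agents use independent mixed actions $\alpha_{-i}$ and $s'\sim P(s,\mathbf a)$. Then $\Psi_i^k0$ is agent $i$'s $k$-step minmax value. Put
$$
m_i=\inf_{k\ge1}\ \max_s\frac{(\Psi_i^k0)(s)}{k},\qquad V=\{v\in\operatorname{int}F:\ v_i>m_i\text{ for all }i\}.
$$
We call the vectors in $V$ *sustainable*.

A game is *regular* if it is communicating and $(\Psi_i^k0)(s)/k\to m_i$ for all $i$ and $s$. Repeated games are regular. For regular games, $V$ is the interior of the usual folk-theorem region. Our main theorem does not require regularity.

### 2.2 Contracts with Few Observations

**Definition (Contract).** A *clause* is a set $I$ of steps together with a function $\theta:(S\times\mathbf A)^I\to\mathbb R^n$ satisfying $\sum_i\theta_i=0$. A *$(q,B)$-contract* is a lottery over countably many clauses, each with $|I|\le q$ and $\|\theta\|_\infty\le B$.

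One clause is drawn, and agent $i$ receives $\theta_i((z_\tau)_{\tau\in I})$ in addition to its rewards. The lottery is public, but the agents learn nothing about the draw during play. Equilibria under a contract are thus those of the game with the expected transfer added. The cap $B$ holds on every trajectory, on or off the equilibrium path. In $M_\gamma$, transfers are measured in present value.

Any sum of zero-sum terms, each depending on at most $q$ steps and with norms adding up to at most $B$, is the expected transfer of a $(q,B)$-contract. To see this, draw a term with probability proportional to its norm and divide it by that probability.

In particular, paying a fixed $\theta(z_\tau)$ at each of $T$ steps, as in Haupt et al., is equivalent to a $(1,T\|\theta\|_\infty)$-contract. As in their welfare bounds, we evaluate a contract by the equilibria that follow its acceptance.

## 3 Two Observations Select Any Sustainable Payoff

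**Theorem 1 (Two Observations Suffice).** *Let $v\in V$. There are constants $B$, $T_0$ and $\gamma_0<1$ such that the following hold for every $\delta>0$.*

1. *For every $T\ge T_0$, there is a $(2,B)$-contract under which $M_T$ has an SPE, and every SPE has payoff within $\delta$ of $Tv$.*
2. *For every $\gamma\in[\gamma_0,1)$, there is a $(2,\delta)$-contract under which $M_\gamma$ has an SPE, and every SPE has payoff within $\delta$ of $v/(1-\gamma)$.*

The error $\delta$ concerns the total payoff. In part 1, the distance between the two inspected steps is also bounded independently of $T$.

*Proof sketch.* Play alternates between work phases and report phases of constant length. Conduct in a work phase determines the future reward that each agent is owed. This debt is paid through later play, so it can be far larger than the cap. It makes compliance the outcome of iterated strict dominance.

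The contract cannot see what is owed, so the agents compute it. In a report phase, each agent uses its actions as bits to evaluate a small circuit, whose output is a grade for its neighbor. Later play refunds the cost of these actions, and the neighbor's grade does not affect the reporter's own payoff. Reporters are therefore indifferent, and arbitrarily small wagers make them report correctly.

Each gate of the circuit acts on a sum of functions of single earlier steps. A wager on it is thus a sum of two-step terms. Large transfers are needed only in a short endgame, which starts the backward induction. ∎

The full proof is in Appendices A.1–A.4.

### 3.1 Worst-Case Welfare Matches Best-Case Welfare

Let $\mathcal W_T(q,B)$ be the supremum, over $(q,B)$-contracts, of the lowest SPE welfare in $M_T$. Define $\mathcal B_T(q,B)$ likewise with the highest SPE welfare.

**Corollary 2 (Optimality).** *Let $M$ be regular with $V\neq\emptyset$. If $B_T\to\infty$ and $B_T/T\to0$, then*
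$$
\lim_{T\to\infty}\frac{\mathcal W_T(2,B_T)}{T}=\lim_{T\to\infty}\frac{\mathcal B_T(T,B_T)}{T}=\max\Big\{\sum_iv_i:\ v\in F,\ v_i\ge m_i\ \forall i\Big\}.
$$

*Proof.* The set $V$ is dense in the polytope on the right, so Theorem 1 gives the lower bound.

For the upper bound, agent $i$ has a reply to any opposing policies that earns at least $(\Psi_i^T0)(s_1)$ before transfers. Its equilibrium reward before transfers is therefore at least $(\Psi_i^T0)(s_1)-2B_T=Tm_i-o(T)$. Every limit point of average equilibrium rewards also lies in $F$. ∎

In particular, if some welfare-maximizing vector is individually rational, small contracts asymptotically lose no welfare per step.

### 3.2 Noisy Contractible Observations

Suppose that inspecting step $\tau$ reveals only $o_\tau\sim O_0(z_\tau)$, from a finite set. These observations are independent given the trajectory, and the agents do not see them.

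**Corollary 3 (Noise).** *If the distributions $O_0(z)$, $z\in S\times\mathbf A$, are linearly independent, then Theorem 1 holds for contracts that read two noisy observations.*

*Proof.* Choose functions $\phi_z$ with $\mathbb E_{o\sim O_0(z')}[\phi_z(o)]=\mathbf 1[z=z']$. Replace each two-step clause by
$$
\sum_{z,z'}\theta(z,z')\,\phi_z(o_\tau)\,\phi_{z'}(o_{\tau'}),
$$
and treat one-step clauses similarly. The new clauses are zero-sum and have the same expectation on every trajectory. Their norms grow by a factor that depends only on $O_0$. ∎

For example, each inspection may return a blank with any fixed probability below one.

## 4 One Observation Is Not Enough

We now show that the features of Theorem 1 are needed. We use the game of Table 1, which meets our assumptions after an affine rescaling.

In a contract with *announced inspections*, the agents learn after each step whether it was inspected. The *record* lists the steps inspected so far and the actions taken at them. The probability of inspecting the next step may be any function of the time and the record, and the final transfer any zero-sum function of the record.

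**Proposition 4 (Lower Bounds).** *In the $T$-step game of Table 1:*

1. *Every $(1,B)$-contract admits an SPE with welfare at most $4B$.*
2. *Every contract with cap $B$ that makes at most $q$ announced inspections on each trajectory admits an SPE with welfare at most $2B(3^q-1)$.*
3. *If $B<1/2$, every SPE under every $(T,B)$-contract has welfare zero.*

*Proof.* (1) Up to a constant, the expected transfer is $\sum_\tau\theta_\tau(\mathbf a_\tau)$ with $\sum_\tau\|\theta_\tau\|_\infty\le B$. Playing an equilibrium of each modified stage game, regardless of history, is an SPE. Keeping is strictly dominant whenever $\|\theta_\tau\|_\infty<1/2$. There are at most $2B$ other steps, and each yields welfare at most 2.

(2) Backward induction gives an SPE in which play depends only on the time and the record. Let $w_k$ be its largest expected remaining welfare at a record with at most $k$ inspections left. Then $w_0=0$.

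An agent secures $-B$ by always keeping. So when at most $k-1$ inspections are left, its continuation payoff, including the final transfer, lies in $[-B,w_{k-1}+B]$.

Now suppose at most $k$ are left and the next step is inspected with probability $\alpha$. Giving can be optimal only if $\alpha(w_{k-1}+2B)\ge1$. That step's welfare is therefore at most $2\alpha(w_{k-1}+2B)$. The probabilities $\alpha$, summed up to and including the next inspection, have expectation at most one. Hence
$$
w_k\le2(w_{k-1}+2B)+w_{k-1},
$$
and the bound follows by induction.

(3) Suppose nobody gives after some step, whatever the history. Giving at that step costs 1 and changes the transfer by less than 1. Apply backward induction. ∎

To obtain a constant fraction of optimal welfare in all equilibria, contracts that treat steps separately thus need a cap of order $T$. Bounded contracts with announced inspections need $\Omega(\log T)$ of them.

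## 5 More Observations Give Exactness and Robustness

Theorem 1 relies on finely balanced incentives. A contract that reads the whole trajectory needs no reports, and its incentives for compliance can be strict.

**Theorem 5 (Exact Enforcement).** *Let $v\in V$ and $C_0\ge0$. There are $B$ and $\beta>0$ such that the following holds for every $T$.*

*Let $\boldsymbol\pi$ be a deterministic profile of $M_T$. Suppose that from every history it reaches with $r$ steps left, each agent $i$ expects reward at least $rv_i-C_0$. Then there is a $(T,B)$-contract under which, in every SPE, play follows $\boldsymbol\pi$ and no transfer is made. The same contract works for every reward function with values in $[0,1]^n$ that is within $\beta$ of $\mathbf R$.*

*Proof sketch.* The first departure from $\boldsymbol\pi$ starts a sequence of work phases that lowers the offender's payoff and raises those of the others relative to $v$. Each phase takes a fixed fraction of the remaining time, so its incentives dominate small errors in the rewards. Fines enforce the last few steps. ∎

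The full proof is in Appendix A.5.

Suppose $M$ is communicating and every welfare maximizer in $F$ strictly exceeds some fixed $v\in V$ in all coordinates. Then Theorem 5 applies to the jointly optimal profile given by dynamic programming. Its last $r$ steps are optimal for horizon $r$, so their average rewards approach the set of welfare maximizers, and one $C_0$ works for all $T$. A bounded contract then makes every SPE *exactly* optimal.

## 6 Related Work

The closest work is by Matsushima. For finitely repeated games, Matsushima (2000) shows that small budget-balanced fines can uniquely implement an efficient action profile that Pareto-dominates a stage equilibrium. The history need only be verifiable with small probability, but the contract conditions on all of it when it is verified. Matsushima (2002) adds an interest-bearing asset, an effect that part 2 of Theorem 1 also uses. Matsushima (2012) treats the Prisoner's Dilemma with fines on final-period play.

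The insight that small fines can give uniqueness belongs to these papers, and Theorem 5 extends it to Markov games and minmax threats. The main novelty of Theorem 1 is that the contract never sees more than two steps, under any realization.

Salizzoni et al. (2026) use refundable deposits to sustain payoffs above stage-equilibrium threats in finitely repeated games. Monderer and Tennenholtz (2004) minimize the payments actually made, while allowing large promises off the equilibrium path. Our cap also applies to those promises.

Folk theorems (Fudenberg and Maskin 1986; Dutta 1995) show that sustainable payoffs arise in *some* equilibrium. Weinstein and Yildiz (2013) obtain uniqueness by perturbing higher-order beliefs. Part 2 of Theorem 1 instead uses an arbitrarily small, commonly known, zero-sum change in payoffs.

The proof borrows several tools:

- Rewarding punishers according to a test of their play is due to Gossner (1995).
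- Letting a neighbor control an agent's payoff, so as to keep agents indifferent, comes from belief-free equilibria (Ely and Välimäki 2002; Hörner and Olszewski 2006).
- Our scores use an agent-by-agent decomposition like that of Csóka (2006).
- Ordered small incentives go back to Abreu and Matsushima (1992).
- Our wagers combine the arithmetic gadget games of Daskalakis et al. (2009) with the idea, from rational proofs, of checking a gate by sampling one input (Azar and Micali 2013).

## 7 Discussion

### 7.1 Limitations

Theorem 1 is a statement about equilibria, and it gives no guarantee for learning algorithms. Its contract depends on the exact model. Its wagers are doubly exponentially small in the horizon, so agents must best-respond exactly. The constants are large. In the discounted case, a small present value corresponds to large nominal fines in the distant future.

We also assume that $V$ is nonempty and that the agents observe one another. Extending the result to agents with partial observations remains open. So does the question of how many secret observations are needed for the robustness of Theorem 5.

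### 7.2 Fairness

The target $v$ is the designer's choice. It can be placed arbitrarily close to any bargaining solution in the closure of $V$. If it exceeds the agents' per-step payoffs without a contract, all of them gain from signing when the horizon is long. No agent ever pays more than $B$, whatever anyone does.

## Appendix A: Omitted Proofs

### A.1 Plans and Scores

A *plan* is a deterministic profile that depends only on the current state and the time since the plan began.

**Lemma 6 (Plans).** *For every $\zeta>0$ there is $C$ such that each $u\in F$ has a plan with the following property. From any state and at any time, its expected reward over the next $k$ steps is within $\zeta k+C$ of $ku$, for all $k$.*

*Proof.* Write $u$ as a convex combination, with weights $\lambda_j$, of the finitely many vectors defining $F$. In each period of length $L$, run the $j$th stationary profile for a number of steps within one of $\lambda_jL$. The expected reward of a period is $Lu+o(L)$, uniformly in $u$ and the initial state. Choose $L$ so that this error is at most $\zeta L$. The two incomplete periods at the ends add an error of at most $C=2L$. ∎

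The next lemma attributes any excess reward of a punished agent $f$ to the individual punishers.

**Lemma 7 (Scores).** *Let $g>m_f$. There are a constant $D$ and, for each $j\ne f$, a stationary policy $\alpha_j^f$ and a score $\xi_j^f:S\times\mathbf A\to[-D,D]$ such that:*

1. *If $a_j\sim\alpha_j^f(s)$, then $\xi_j^f(s,a_j,\mathbf a_{-j})$ has mean zero for all $s$ and $\mathbf a_{-j}$.*
2. *Under any policies and from any history, sums over the next $k$ steps satisfy*
$$
\mathbb E\sum_\tau R_f(z_\tau)\le kg+D+\sum_{j\ne f}\mathbb E\sum_\tau\xi_j^f(z_\tau).
$$

*Proof.* We first use a standard construction (Gaubert and Gunawardena 2004). Choose $N$ with $\Psi_f^N0\le Ng$, and set $h=\min_{0\le p<N}(\Psi_f^p0-pg)$. The operator $\Psi_f$ is monotone and commutes with adding constants, so
$$
\Psi_fh\le g+\min_{1\le p\le N}(\Psi_f^p0-pg)\le g+h.
$$
Let $\alpha^f(s)$ attain the minimum defining $(\Psi_fh)(s)$. Put
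$$
Q_0(s,\mathbf a)=R_f(s,\mathbf a)+\mathbb E[h(s')\mid s,\mathbf a]-h(s).
$$
Let $Q_j$ be $Q_0$ with the actions of the agents in $\{1,\dots,j\}\setminus\{f\}$ averaged under $\alpha^f(s)$, and set $\xi_j^f=Q_{j-1}-Q_j$. This gives property 1.

Since $Q_n\le g$, we have $Q_0\le g+\sum_{j\ne f}\xi_j^f$. Sum over $k$ steps and take expectations. The terms in $h$ telescope, which gives property 2 for large enough $D$. ∎

Fix $v\in V$. Choose $\eta>0$ such that
$$
v+[-2\eta,2\eta]^n\subseteq F\qquad\text{and}\qquad g_i:=v_i-3\eta>m_i\quad\text{for all }i.
$$
Note that $\eta\le1/4$ and $0<g_i<1$. Let $K=v+[-\eta,\eta]^n$.

For $x\in\{0,1\}^n$, put $u_i^x=v_i+2\eta(2x_i-1)$, and let $\boldsymbol\pi^x$ be a plan for $u^x$ with $\zeta=\eta/4$. Apply Lemma 7 to each agent $f$ with $g=g_f$. Let $D\ge1$ bound all the resulting constants of both lemmas, and set
$$
\mu=\frac{\eta^2}{32nD}.
$$

### A.2 Work Phases

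A *work phase* has a length $\ell$, a weight $t$, a *mode* $x\in\{0,1\}^n$ and a *claim* $\Pi\in\mathbb R^n$. In the finite-horizon game, $t$ is the number of steps after the phase. The claim is the total payoff owed from the start of the phase onward.

An agent *offends* if it departs from $\boldsymbol\pi^x$. The *first offender* is the agent who does so earliest, with ties resolved in favor of the lowest index.

Let $s$ be the first state of the phase, and let $J^x(s)$ be the expected reward of $\boldsymbol\pi^x$ over $\ell$ steps from $s$. The phase ends with a per-step *promise* $y\in\mathbb R^n$. If nobody offends,
$$
y=\frac{\Pi-J^x(s)}{t}.\tag{1}
$$
If $f$ is the first offender,
$$
y_f=v_f-\eta,\qquad y_j=v_j-\frac{\eta}{2D\ell}\sum_{\tau}\xi_j^f(z_\tau)\quad(j\ne f).\tag{2}
$$
The sum in (2) runs over the whole phase, including the steps before the offence.

The phase is *admissible* if $16D/\eta\le\ell\le\mu t$ and there is $w\in K$ such that

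- $w_i\ge v_i$ when $x_i=1$, and $w_i\le v_i$ when $x_i=0$;
- $\|\Pi-(t+\ell)w\|_\infty\le\eta\ell/8$.

**Lemma 8 (Compliance).** *In an admissible work phase, $y\in K$ after every history. Suppose also that each agent's terminal payoff equals a constant, plus its rewards in the phase, plus $ty_i$, plus a history-dependent error of absolute value at most $e=\eta\ell/16$. Then nobody offends on the path of any SPE of this $\ell$-step game.*

*Proof.* Under (2), $y\in K$ because $|y_j-v_j|\le\eta/2$ for $j\ne f$.

Under (1), $t(y_i-w_i)$ differs from $\ell(w_i-u_i^x)$ by at most $\eta\ell/8+\eta\ell/4+D\le\eta\ell/2$. It therefore lies in $[\eta\ell/2,\,5\eta\ell/2]$ if $x_i=0$, and in $[-5\eta\ell/2,\,-\eta\ell/2]$ if $x_i=1$. As $t\ge3\ell$, we obtain $y\in K$ and
$$
ty_i\ge t(v_i-\eta)+\eta\ell/2.\tag{3}
$$

Fix an SPE and a history at which $f$ is already the first offender. Let $X_j$ be the expected sum of the remaining scores of agent $j\ne f$. By switching to $\alpha_j^f$, agent $j$ makes this expectation zero and loses at most $\ell+2e\le2\ell$ in rewards and errors. Hence $t\eta X_j/(2D\ell)\le2\ell$, which gives
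$$
X_j\le\frac{4D\mu\ell}{\eta}=\frac{\eta\ell}{8n}.\tag{4}
$$

Now use backward induction over histories with no offence. Consider a step followed by $k$ more steps in the phase, and assume that nobody offends at any later such history. Fix an agent $i$ and actions of the others such that all agents of lower index comply. Measure $i$'s payoff from this step onward, minus $t(v_i-\eta)$.

- If $i$ offends, it is the first offender. By Lemma 7 and (4), it gets at most $1+kg_i+D+\eta\ell/8+e$. This is at most $2\ell$.
- If $i$ complies and an agent of higher index offends, then by (2) it gets at least $t\eta/2-e>2\ell$.
- If everybody complies, then by Lemma 6 and (3) it gets at least $kg_i-D+\eta\ell/2-e$.

The third bound exceeds the first by at least $\eta\ell/4-3D>0$. So compliance is strictly best for $i$, whatever the agents of higher index do. Apply this to $i=1,\dots,n$ in turn. ∎

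Any SPE of a longer game induces an SPE of each phase, with its own continuation values as terminal payoffs. This is how we apply the lemma.

### A.3 Proof of Theorem 1, Part 1

**Schedule.** Let $c=n\big(2^{n+1}(n+1)+1\big)$. Fix an integer $\ell\ge16D/\eta$ with $\eta\ell/8\ge2c+2$. Put $t_0=\lceil\ell/\mu\rceil$ and $T_0=t_0+\ell+c$.

Divide the $T$ steps into one or more rounds, followed by an *endgame* of length $r$ with $t_0\le r<T_0$. Each round consists of a work phase of length $\ell$ and then a *report phase* of length $c$. The weight of a work phase is the number of steps after it.

The first work phase has mode $(1,\dots,1)$ and claim $Tv$. Each report phase outputs *grades* $x'\in\{0,1\}^n$, as described below. These form the next mode. If the report phase begins with $t$ steps left, the next claim is
$$
\Pi_i=t\,w_i(x')-(\text{reward of }i\text{ in the report phase}),\qquad w_i(x')=v_i+\eta(2x_i'-1).\tag{5}
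$$
This is within $c$ of $(t-c)w_i(x')$. So every work phase is admissible, after every history. After the last round, (5) defines the claim of the endgame.

**Reports.** Split each agent's actions into two nonempty classes, labeled 0 and 1, so that every action sends a bit. A report phase has $n$ segments of equal length. In segment $i$, agent $i+1$ (modulo $n$) is the *reporter* and agent $i$ is the *checker*. The reporter's last bit in the segment is the grade $x_i'$.

Call a function of the history *additive* if it is a constant plus a sum of functions of single steps $z_\tau$. Grades and claims are additive.

Each step of a segment is assigned an additive function $G$ of earlier steps, called its *gate*. Let $G^*$ be the point of $[0,1]$ nearest to $G$. Reporting is *faithful* if the reporter's bit is 1 with probability $G^*$.

A *case* is a pair $\kappa=(x,f)$ with $x\in\{0,1\}^n$ and $f\in\{0,\dots,n\}$. It *holds* if the preceding work phase had mode $x$ and first offender $f$, where $f=0$ means that nobody offended. Exactly one case holds. Segment $i$ uses two steps for each case, and one final step.

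*The first gate of a case tests whether it holds.* Number the pairs (step, agent) of the work phase lexicographically by $k=1,\dots,n\ell$. Let $\chi_k$ indicate that this agent departed from $\boldsymbol\pi^x$ at this step. It is a function of that step alone. Let $d$ count the coordinates in which the actual mode differs from $x$, which is additive. Set
$$
G=1-d-\sum_k\chi_k\quad(f=0),\qquad G=-2^{n\ell}d+\sum_k\pm\,2^{n\ell-k}\chi_k\quad(f\ge1),
$$
with a plus sign exactly for the pairs that belong to agent $f$. The first nonzero term of the last sum outweighs all later ones. So $G\ge1$ if the case holds, and $G\le0$ otherwise. Call the reported bit $b_\kappa$.

*The second gate of a case draws a lottery.* Let $y_i^\kappa$ be the expression that (1) or (2) assigns in case $\kappa$, evaluated whether or not the case holds. It is additive. Set
$$
G=\frac{y_i^\kappa-v_i+\eta}{2\eta}-H(1-b_\kappa),
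$$
where the constant $H$ bounds the first term over all histories. Call the reported bit $b'_\kappa$.

*The final gate* is $G=\sum_\kappa b'_\kappa$.

Under faithful reporting, only the case that holds contributes to the final gate. Since $y\in K$, the grade $x_i'$ is then 1 with probability $(y_i-v_i+\eta)/(2\eta)$. Thus
$$
\mathbb E[w_i(x')]=y_i.\tag{6}
$$

**Wagers.** At report step $\tau$, let $b$ be the reporter's bit, and encode the checker's bit as a sign $\sigma\in\{-1,1\}$. The reporter pays the checker
$$
\varepsilon_\tau\,\sigma\,(b-G),\qquad\varepsilon_\tau=\varepsilon^{2^\tau},\tag{7}
$$
where $\varepsilon\in(0,1)$ is chosen last. Because $G$ is additive, (7) is a sum of zero-sum terms, each depending on at most two steps.

**Endgame.** The endgame must deliver its claim $\Pi$ exactly. We use a lottery between two plans to produce the right total reward, and transfers to divide it.

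Designate one action of each agent in each class. In the first endgame step, agents 1 and 2 must use designated actions, and all others must use their designated action of class 0. Let $s$ be the state at this step, $b$ the bit of agent 1, and $\sigma$ the sign of agent 2. Afterwards, everybody must follow $\boldsymbol\pi^{(b,\dots,b)}$. Each breach of these rules incurs a fine, paid to the next agent.

Let $E_i(s,b,\sigma)$ be agent $i$'s expected endgame reward when the rules are obeyed, and write
$$
\sum_iE_i(s,b,\sigma)=\bar E(s,b)+\sigma\Delta(s,b).
$$
By Lemma 6,
$$
E_i(s,0,\sigma)\le r(v_i-\tfrac74\eta)+1+D,\qquad E_i(s,1,\sigma)\ge r(v_i+\tfrac74\eta)-1-D.
$$
Also $|\Pi_i-rv_i|\le r\eta+c$, and $3\eta r/4>2c+1+D$ because $r\ge\ell$. Therefore
$$
\Gamma=\frac{\sum_i\Pi_i-\bar E(s,0)}{\bar E(s,1)-\bar E(s,0)}\in(0,1).
$$
Fix $L>2\max|\Delta|$ and define
$$
\begin{aligned}
Y_1&=\Pi_1+\sigma\Delta(s,b)-L\sigma(b-\Gamma),\\
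Y_2&=\bar E(s,b)-\sum_{i\ne2}\Pi_i+L\sigma(b-\Gamma),\\
Y_i&=\Pi_i\qquad(i\ge3).
\end{aligned}
$$
Agent $i$ receives the transfer $Y_i-E_i(s,b,\sigma)$. These transfers sum to zero.

Consider any SPE after the first endgame step, counting only later rewards and fines. Each agent secures a nonnegative payoff by obeying, and payoffs sum to at most $nr$. So each continuation payoff lies in $[0,nr]$, and a fine above $nr+1$ forces obedience. A larger constant fine forces designated actions in the first step.

The first step thus reduces to a $2\times2$ game with payoffs $Y$. Let $\lambda=\Pr(b=1)$ and $\bar\sigma=\mathbb E\sigma$. Agent 2 wants $\sigma$ to have the sign of $\lambda-\Gamma$. Agent 1's gain from $b=1$ over $b=0$ is
$$
\bar\sigma\big(\Delta(s,1)-\Delta(s,0)-L\big),
$$
whose sign is opposite to that of $\bar\sigma$. As $0<\Gamma<1$, the only equilibrium has $\lambda=\Gamma$ and $\bar\sigma=0$. Its payoff is exactly $\Pi$.

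**Backward induction.** Fix any SPE. For a history $h$ at the start of step $\tau$, let $U_i(h)$ be agent $i$'s expected total payoff, omitting the wagers of earlier steps. Constants in $O(\cdot)$ may depend on $T$, but not on $\varepsilon$, $h$ or the equilibrium. We prove two statements for small $\varepsilon$.

(a) At the start of a work phase or of the endgame,
$$
U_i(h)=(\text{past rewards})+\Pi_i+O(\varepsilon_\tau).
$$

(b) Throughout a report phase that began with $t$ steps left,
$$
U_i(h)=(\text{rewards before that phase})+t\,\bar w_i(h)+O(\varepsilon_\tau),
$$
where $\bar w_i(h)$ is the expectation of $w_i(x')$ if all remaining reports are faithful.

We have shown (a) for the endgame. By (5), statement (b) at the end of a report phase is statement (a) for the phase that follows.

Suppose (b) holds after step $\tau$, which lies in segment $i$. Each $\bar w_j$ depends only on play before the report phase and on the reporter's bits in segment $j$. Thus $\bar w_j$ is unaffected by step $\tau$ for $j\ne i$, and $\bar w_i$ is affected only by the reporter's bit.

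In particular, neither the reporter nor the checker can change its own term $\bar w$ at this step. Up to $O(\varepsilon_{\tau+1})=O(\varepsilon_\tau^2)$, their incentives come from (7) alone. Write $\lambda=\Pr(b=1)$ and $\bar\sigma=\mathbb E\sigma$. The checker can choose either sign, and the reporter can report faithfully, so
$$
|\lambda-G|-O(\varepsilon_\tau)\ \le\ \bar\sigma(\lambda-G)\ \le\ |G^*-G|+O(\varepsilon_\tau).
$$
For $\lambda\in[0,1]$ we have $|\lambda-G|=|\lambda-G^*|+|G^*-G|$. Hence $|\lambda-G^*|=O(\varepsilon_\tau)$. The wager itself is $O(\varepsilon_\tau)$, so taking expectations gives (b) before step $\tau$.

At the start of the report phase, $\bar w=y$ by (6). For small $\varepsilon$, Lemma 8 therefore applies to the preceding work phase. Its plan is followed, and by (1) the resulting value is $J^x(s)+ty=\Pi$, up to the error in (b). This proves (a) and completes the induction.

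At the first step, (a) says that every SPE has payoff $Tv+O(\varepsilon)$. An SPE exists by backward induction, since the game is finite.

**Size of the contract.** Since $\Pi$ is additive, the transfers $Y_i-E_i$ split into zero-sum terms, each involving the first endgame step and at most one step of the last report phase. Each fine involves the first endgame step and at most one later step.

As $r<T_0$, the total norm of these terms is at most a constant $B-1$ that does not depend on $T$ or $\delta$. Choose $\varepsilon$ so small that the wager terms have total norm at most 1 and the payoff error is at most $\delta$. By Section 2.2, this gives a $(2,B)$-contract. Every term involves steps at most $T_0+\ell+2c$ apart. ∎

### A.4 Proof of Theorem 1, Part 2

Let $\Lambda=1/(1-\gamma)$. Keep $\ell$ and $c$, and use finitely many rounds followed by an infinite endgame. Within each phase, discount payoffs to its first step.

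Choose $\gamma_0$ so that three conditions hold for all $\gamma\ge\gamma_0$:

- $\gamma^c\ge1/2$;
- $\gamma^\ell\Lambda\ge\ell/\mu$;
- $\sum_{k=0}^{\ell-1}(1-\gamma^k)\le1/2$.

The first claim is $\Lambda v$. Replace (5) by
$$
\Pi_i=\gamma^{-c}\big(\Lambda w_i(x')-\text{discounted reward of }i\text{ in the report phase}\big).
$$
This is additive and within $2c$ of $\Lambda w_i(x')$. Statement (b) now has $\Lambda$ in place of $t$.

In a work phase, take $t=\gamma^\ell\Lambda$, and use the discounted reward $J_\gamma^x$ in (1). This is the original rule (1) with claim $\Pi+J^x-J_\gamma^x$. Both $\|J^x-J_\gamma^x\|_\infty$ and $|t+\ell-\Lambda|$ are at most $1/2$. The modified claim is thus within $2c+1$ of $(t+\ell)w$, and the phase is admissible.

Discounting within the phase adds an error of at most $1/2$, while Lemma 8 allows $e\ge1$. So for small $\varepsilon$ the plan is followed, and its discounted value is $J_\gamma^x+ty=\Pi$, up to the error in (b).

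In the endgame, summation by parts shows that the discounted reward of $\boldsymbol\pi^x$ is within $\eta\Lambda/4+D$ of $\Lambda u^x$. The endgame argument therefore applies with $\Lambda$ in place of $r$, with claims within $2c$ of $\Lambda w$, and with fines that are constant in current value.

Obedience, together with the equilibrium of the $2\times2$ game, is an SPE of the endgame by the one-shot deviation principle. Backward induction extends it to the whole game. The proof of (a) and (b) concerns finitely many steps and is otherwise unchanged.

If the endgame starts at step $\tau$, the present values of its terms have total norm at most $\gamma^{\tau-1}C_\gamma$, where $C_\gamma$ does not depend on the number of rounds. Take enough rounds to make this at most $\delta/2$. Then choose $\varepsilon$ so that the wager terms have total norm at most $\delta/2$ and the payoff error is at most $\delta$. ∎

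### A.5 Proof of Theorem 5

Put $\beta=\eta\mu/128$, and let $r_0$ be a large integer independent of $T$. All rules are computed from $\mathbf R$, while the true rewards may differ from it by $\beta$.

To *force* a profile over the last $r\le r_0$ steps means to fine each departure $r_0+1$, paid to the next agent. By backward induction, a forced profile is followed in every SPE.

For $w\in K$ and $r\ge r_0/2$ remaining steps, define the *regime* $(w,r)$ recursively.

- If $r<r_0$, force a plan for $w$ from Lemma 6 with $\zeta=\beta/2$.
- Otherwise, run a work phase with $\ell=\lfloor\mu r/2\rfloor$, $t=r-\ell$, claim $rw$, and $x_i=1$ exactly when $w_i\ge v_i$. Then continue with the regime $(y,t)$.

For large $r_0$, these phases are admissible and have $\ell\ge\mu r/4$.

We claim that every SPE of the regime $(w,r)$ has payoff within $2\beta r$ of $rw$. For $r<r_0$, this follows from Lemma 6 when $r_0$ is large. Otherwise, by induction, the error in Lemma 8 is at most
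$$
2\beta t+\beta\ell\le2\beta r\le\eta\ell/16.
$$
So the plan is followed, and (1) gives the claim.

The contract prescribes $\boldsymbol\pi$. If nobody departs from it before the last $r_0$ steps, it is forced in those steps. Otherwise, let $f$ be the first offender and $r\ge r_0$ the number of steps after the offence. Start the regime $(w,r)$ with $w_f=v_f-\eta$ and $w_j=v_j+\eta$ for $j\ne f$.

Use backward induction over the histories reached by $\boldsymbol\pi$. Fix a step before the last $r_0$, and suppose the agents of index below $i$ comply.

- If $i$ offends, it gets at most $1+r(v_i-\eta+2\beta)$.
- If $i$ complies and another agent offends, it gets at least $r(v_i+\eta-2\beta)$.
- If all comply, it gets at least $(r+1)(v_i-\beta)-C_0$.

Since $3\beta<\eta$, compliance is strictly better for large $r_0$. Applying this to $i=1,\dots,n$ shows that play follows $\boldsymbol\pi$, so no fine is paid.

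On any trajectory, fines occur in at most $r_0$ steps. The cap $B=r_0(r_0+1)$ therefore suffices. ∎
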